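# A SHORT PROOF OF THE GOLDSTEIN–KHAS'MINSKII THEOREM ON PLUG-IN ESTIMATION OF SMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Let $\Lambda$ be a functional with a Hölder continuous derivative in $L_2$, and let $\hat f_n$ be a suitably undersmoothed kernel estimator of a smooth density $f$. Under the assumptions of Goldstein and Khas'minskii [3], a short proof is given that $\sqrt n(\Lambda(\hat f_n)-\Lambda(f))$ is uniformly asymptotically normal, with convergence of the second moment. A single scalar calculation controls both the linear term and the remainder. It also gives convergence of all higher moments.

*Key words and phrases:* plug-in estimator, undersmoothing, smooth functional, uniform asymptotic normality, empirical characteristic function.

**Introduction.** Goldstein and Khas'minskii [3], continuing the work in [4], found the limit law and the limiting quadratic risk of the plug-in estimator $\Lambda(\hat f_n)$, uniformly over classes of densities satisfying A1–A4 below. They then deduced efficiency from the lower bound of Levit [8]. Their proof has two separate probabilistic parts: a variance calculation and the central limit theorem for the linear term, and a fourth moment expansion in $L_2$ for the remainder.

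This note shows that the second part needs no probabilistic argument of its own. By Plancherel's identity, the squared $L_2$-norm of the centered kernel estimator is, after scaling, an average of squared errors of the empirical characteristic function. These errors are sums of independent, uniformly small scalar variables, and so is the linear term. The usual calculation in the proof of the central limit theorem therefore handles both. The limiting variance is identified by the triangle inequality. No result of [3] is used.

**1. Assumptions and notation.** The setting is that of [3]. The real random variables $X,X_1,\dots,X_n$ are independent, with a common density $f$ from a class $\mathcal F\subset L_2$. Write $\|\cdot\|_q$ for the norm of $L_q(\mathbb R)$ and put $\|h\|_f=(\int h^2f)^{1/2}$. If $r=p+\gamma$, where $p\ge0$ is an integer and $0<\gamma\le1$, then $W_q^r(L)$ consists of those $f\in C^p$ for which

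$$\|f^{(p)}(\cdot+y)-f^{(p)}\|_q\le L|y|^\gamma\quad\text{for all }y.$$

Constants $C$ may change from line to line, but never depend on $n$ or $f$.

A1. The functional $\Lambda$ has a Fréchet derivative $T_fh=\int T(f,x)h(x)\,dx$ at each $f\in L_2$, and for some $\alpha>0$

$$\|T(h,\cdot)-T(f,\cdot)\|_2\le C\|h-f\|_2^\alpha,\qquad h,f\in L_2.$$

A2. $\mathcal F\subset W_2^r(L)\cap W_\infty^r(L)$ for some $r,L>0$.

A3. $\alpha>1/(2r-1)$.

A4. On $\mathcal F$, the norms $\|T(f,\cdot)\|_2$ and $\|T(f,\cdot)\|_f$ are bounded, and $\sigma_f^2=\operatorname{Var}_fT(f,X)$ satisfies $0<c_1<\sigma_f^2<c_2$. In addition,

$$\omega(\delta)=\sup_{f\in\mathcal F}\,\sup_{|y|\le\delta}\|T(f,\cdot+y)-T(f,\cdot)\|_f\to0\quad\text{as }\delta\to0.$$

The density estimator is

$$\hat f_n(x)=\frac1{nb}\sum_{j=1}^nK\Big(\frac{X_j-x}b\Big),\tag{1}$$

where $K$ is bounded, vanishes outside $[-1,1]$, and has moments

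$$\int K(u)\,du=1,\qquad\int u^jK(u)\,du=0,\quad1\le j\le p.\tag{2}$$

The bandwidth is

$$b=cn^{-\beta},\qquad c>0,\quad\frac1{2r}<\beta<\frac\alpha{1+\alpha}.\tag{3}$$

We use (3) only through its consequences

$$b\to0,\qquad nb\to\infty,\qquad\sqrt n\,b^r\to0,\qquad\sqrt n\,(nb)^{-(1+\alpha)/2}\to0.\tag{4}$$

Finally, for a bounded real or complex Borel function $g$, set

$$\nu_n(g)=\frac1{\sqrt n}\sum_{j=1}^n\big(g(X_j)-\mathbf E_fg(X)\big).$$

**2. Main result.**

**Theorem 1.** *Assume A1–A4 and define $\hat f_n$ by (1)–(3). Put $\xi_n=\sqrt n(\Lambda(\hat f_n)-\Lambda(f))$, and let $N$ be a standard normal variable. For every continuous function $w$ of at most polynomial growth,*

$$\sup_{f\in\mathcal F}\big|\mathbf E_fw(\xi_n)-\mathbf Ew(\sigma_fN)\big|\to0\quad\text{as }n\to\infty.\tag{5}$$

*Also, $\mathbf P_f(\xi_n\le x)-\mathbf P(\sigma_fN\le x)\to0$ uniformly in $x\in\mathbb R$ and $f\in\mathcal F$.*

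Taking $w$ bounded, and then $w(x)=x^2$, gives the two assertions of Theorem 1 in [3]: uniformly on $\mathcal F$,

$$\mathcal L(\xi_n)\Rightarrow\mathcal N(0,\sigma_f^2)\qquad\text{and}\qquad\mathbf E_f\xi_n^2\to\sigma_f^2.$$

**Proof.** Define

$$B=\mathbf E_f\hat f_n-f,\qquad Z=\hat f_n-\mathbf E_f\hat f_n,\qquad g_n(x)=\int K(u)\,T(f,x-bu)\,du.$$

We need three statements, which are proved below. Independence enters only through the first. The second is a consequence of the first, and the third is deterministic.

**Lemma 1.** *Fix $V<\infty$, a sequence $a_n=o(\sqrt n)$, a complex number $z$, and a real $m\ge2$. Uniformly over all densities $f$ and real $g$ with $|g|\le a_n$ and $\operatorname{Var}_fg(X)\le V$,*

$$\mathbf E_fe^{z\nu_n(g)}=\exp\big(\tfrac12z^2\operatorname{Var}_fg(X)\big)+o(1),\qquad\mathbf E_f|\nu_n(g)|^m=O(1).$$

**Lemma 2.** *For each real $m\ge2$, $\mathbf E_f\|Z\|_2^m=O((nb)^{-m/2})$ uniformly over all densities $f$.*

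**Proposition 1.** *Under A2, A4 and (2), every $f\in\mathcal F$ satisfies $\|B\|_2\le Cb^r$ and $\|g_n-T(f,\cdot)\|_f\le C\omega(b)$.*

A change of variable gives $T_f\hat f_n=n^{-1}\sum_jg_n(X_j)$, and hence $\sqrt n\,T_fZ=\nu_n(g_n)$. By A1 and the mean value theorem on the segment from $f$ to $\hat f_n=f+B+Z$,

$$\xi_n=\nu_n(g_n)+R_n,\qquad|R_n|\le\sqrt n\,\|T(f,\cdot)\|_2\|B\|_2+C\sqrt n\,\big(\|B\|_2+\|Z\|_2\big)^{1+\alpha}.$$

Proposition 1, Lemma 2 with exponent $m(1+\alpha)$, and (4) show that

$$\sup_{f\in\mathcal F}\mathbf E_f|R_n|^m\to0\quad\text{for every }m\ge2.\tag{6}$$

Lemma 1 applies to $g_n$ for large $n$. Indeed, by the Cauchy–Schwarz inequality and by the triangle inequality for standard deviations, uniformly on $\mathcal F$,

$$|g_n|\le b^{-1/2}\|K\|_2\|T(f,\cdot)\|_2=o(\sqrt n),\qquad\Big|\sqrt{\operatorname{Var}_fg_n(X)}-\sigma_f\Big|\le\|g_n-T(f,\cdot)\|_f\to0.\tag{7}$$

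To obtain uniformity, let $f\in\mathcal F$ vary arbitrarily with $n$. By A4 it is enough to consider subsequences along which $\sigma_f\to\sigma>0$. Along such a subsequence, (7) and Lemma 1 with imaginary $z$ give $\nu_n(g_n)\Rightarrow\sigma N$. Hence $\xi_n\Rightarrow\sigma N$ by (6).

By Lemma 1 and (6), each moment of $\xi_n$ remains bounded, so $w(\xi_n)$ is uniformly integrable. Both expectations in (5) therefore tend to $\mathbf Ew(\sigma N)$. The distribution functions of $\xi_n$ and $\sigma_fN$ both tend to that of $\sigma N$, and do so uniformly because the limit is continuous. It remains to prove the three statements.

**Proof of Proposition 1.** For either of the norms $\|\cdot\|_2$ and $\|\cdot\|_f$, Minkowski's inequality gives

$$\Big\|\int K(u)D_{bu}(\cdot)\,du\Big\|\le\|K\|_1\sup_{|y|\le b}\|D_y\|.$$

With $D_y=T(f,\cdot-y)-T(f,\cdot)$, the integral is $g_n-T(f,\cdot)$, and the second bound follows.

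With $D_y=f(\cdot+y)-\sum_{j=0}^py^jf^{(j)}/j!$, the integral is $B$, by (2). It is thus enough to show that $\|D_y\|_2\le L|y|^r$. For $p=0$ this is A2. For $p\ge1$ it follows from A2 on taking norms in Taylor's formula

$$D_y=\frac{y^p}{(p-1)!}\int_0^1(1-s)^{p-1}\big(f^{(p)}(\cdot+sy)-f^{(p)}\big)\,ds.\qquad\square$$

**Proof of Lemma 1.** The variable $Y=z(g(X)-\mathbf E_fg(X))/\sqrt n$ is centered, with $|Y|\le2|z|a_n/\sqrt n\to0$ and $\mathbf E_f|Y|^2\le|z|^2V/n$. Thus $\mathbf E_f|Y|^3=o(1/n)$. Expanding $e^Y$ to second order, we get, uniformly in $f$ and $g$,

$$\mathbf E_fe^{z\nu_n(g)}=(\mathbf E_fe^Y)^n=\Big(1+\frac{z^2\operatorname{Var}_fg(X)+o(1)}{2n}\Big)^n.$$

This gives the first assertion. The second follows by taking $z=\pm1$, since $|s|^m\le C(e^s+e^{-s})$. $\square$

**Proof of Lemma 2.** Let $k(t)=\int e^{-itu}K(u)\,du$. The function $Z$ is bounded and integrable, and (1) gives

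$$\int e^{itx}Z(x)\,dx=n^{-1/2}k(bt)\,\nu_n(e^{it\,\cdot}).$$

By Plancherel's identity,

$$\|Z\|_2^2=\frac{\|K\|_2^2}{nb}\int|\nu_n(e^{it\,\cdot})|^2\,\mu(dt),\qquad\mu(dt)=\frac{b\,|k(bt)|^2}{2\pi\|K\|_2^2}\,dt.\tag{8}$$

The same identity for $K$ shows that $\mu$ is a probability measure. So, by Jensen's inequality,

$$\mathbf E_f\|Z\|_2^m\le\Big(\frac{\|K\|_2^2}{nb}\Big)^{m/2}\sup_t\mathbf E_f|\nu_n(e^{it\,\cdot})|^m.$$

The supremum is $O(1)$ uniformly in $f$, by Lemma 1 applied to $\cos tx$ and $\sin tx$ with $a_n=V=1$. The proofs of Lemma 2 and Theorem 1 are complete. $\square$

**3. Discussion.** We indicate what is taken from earlier work and where the savings lie.

Goldstein and Khas'minskii [3] use the same linearization, the same splitting into $B$ and $Z$, and Taylor's formula for the bias (for the $L_2$ bias bound see also [10, Section 1.2]). For the remainder they expand $\mathbf E_f\|Z\|_2^4$ as a fourfold sum of double integrals, classify the coincidences among the indices, and estimate the surviving terms. Identity (8) removes this calculation by reducing the remainder to the lemma already needed for the linear term. Since (8) is not tied to the fourth power, all moments are obtained at once.

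For the linear term, they estimate the first and second moments of $g_n(X)$ separately and then invoke the central limit theorem. Here (7) replaces those estimates. It also verifies the uniform smallness of the summands, which justifies the limit theorem when their law changes with $n$ and $f$. The case $q=\infty$ of A2 is never used, and A3 serves only to make the range in (3) nonempty.

Ichimura and Newey [6] give conditions for asymptotic linearity of plug-in estimators at a fixed distribution, taking a rate for the nonparametric estimator as a hypothesis. They transfer the kernel to the influence function and compare the smoothed and unsmoothed functions in mean square, as in (7). This device is also standard for smoothed empirical processes; see Giné and Nickl [2]. The remainders in [6] are controlled in probability, which does not give convergence of the risk.

Koltchinskii and Li [7, Proposition 2.1] bound the moments of the plug-in remainder in a Banach space in terms of the moments of the underlying estimator. For the kernel estimator these moments still have to be bounded, as in Lemma 2. That bound is not itself new. It can be derived from the bounded differences inequality, which Devroye [1] applied to kernel estimators, or from the vector martingale inequalities of Pinelis [9]. Either route needs a concentration theorem in addition to the central limit theorem, whereas the proof above needs only Lemma 1.

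Watson and Leadbetter [11] used Parseval's formula to study the mean integrated squared error, which corresponds to $m=2$ in Lemma 2; see also Hjort and Ushakov [5]. Lemma 1 is the classical calculation behind the central limit theorem. The contribution of this note is the observation that these two facts, joined by Jensen's inequality, supply the whole probabilistic content of the theorem.

#### REFERENCES

1. *Devroye L.* Exponential inequalities in nonparametric estimation. — In: Nonparametric Functional Estimation and Related Topics. / Ed. by G. Roussas. Dordrecht: Kluwer, 1991, p. 31–44.
2. *Giné E., Nickl R.* Uniform central limit theorems for kernel density estimators. — Probab. Theory Related Fields, 2008, v. 141, p. 333–387.
3. *Goldstein L., Khas'minskii R.* On efficient estimation of smooth functionals. — Teor. Veroyatnost. i Primenen., 1995, v. 40, № 1, p. 199–205.
4. *Goldstein L., Messer K.* Optimal plug-in estimators for nonparametric functional estimation. — Ann. Statist., 1992, v. 20, № 3, p. 1306–1328.
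5. *Hjort N. L., Ushakov N. G.* Upper bounds for the I-MSE and max-MSE of kernel density estimators. — Research report, University of Oslo, 1999; arXiv:2602.20815.
6. *Ichimura H., Newey W. K.* The influence function of semiparametric estimators. — arXiv:1508.01378, version of July 2015.
7. *Koltchinskii V., Li M.* Functional estimation in high-dimensional and infinite-dimensional models. — arXiv:2310.16129, 2023.
8. *Levit B.* On optimality of some statistical estimators. — In: Proceedings of the Prague Symposium on Asymptotic Statistics. Vol. 2. Prague: Charles Univ., 1974, p. 215–238.
9. *Pinelis I.* Optimum bounds for the distributions of martingales in Banach spaces. — Ann. Probab., 1994, v. 22, № 4, p. 1679–1706.
10. *Tsybakov A. B.* Introduction to Nonparametric Estimation. New York: Springer, 2009.
11. *Watson G. S., Leadbetter M. R.* On the estimation of the probability density, I. — Ann. Math. Statist., 1963, v. 34, № 2, p. 480–491.
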